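\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{Talagrand's inequality with Bernstein's constants: an answer to Massart's question}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Massart asked whether Talagrand's concentration inequality for maxima of empirical processes, with its original variance factor $\E\sup_f\sum_i f^2(\xi_i)$, holds with the constants of Bernstein's inequality. We prove that it does, for both tails, whenever the observations are i.i.d.\ and their number exceeds an absolute constant. For independent observations with different laws the answer is negative, and the best variance constant is $4$. Our method also gives a Bernstein inequality for unbounded classes, and a sharp L\'evy--Khintchine type bound for maxima of Poisson integrals.
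\end{abstract}

\begin{keyword}
concentration inequalities; Talagrand's inequality; Bernstein's inequality; maxima of empirical processes; coupling; Poisson processes
\MSC Primary 60E15; 60F10; Secondary 60G55; 62G30
\end{keyword}
\end{frontmatter}

\section{Introduction}

The inequalities of Bernstein \cite{B46} and Bennett \cite{B62} are the basic tail estimates for sums of independent random variables. Much of the theory of concentration aims at extending them to nonlinear functions. The main tools are martingales \cite{M89}, Talagrand's induction \cite{T96}, Marton's coupling \cite{Ma96} and Ledoux's entropy method \cite{L96}; see Boucheron, Lugosi and Massart \cite{BLM13}. These tools usually lose a numerical factor in front of the variance. Since that factor sits in the exponent, it changes the order of magnitude of the bound.

Let $\xi_1,\dots,\xi_n$ be independent random variables with values in a measurable space $\mathcal X$, and let $|f|\le U$. With $Z=\sum_{i=1}^nf(\xi_i)$ and $V=\sum_{i=1}^n\E[f^2(\xi_i)]$, Bernstein's inequality states that, for any positive $t$,
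\begin{equation}\label{bern}
\PP\big(Z-\E[Z]\ge t\big)\le\exp\Big\{-\frac{t^2}{2(V+\frac13Ut)}\Big\}.
\end{equation}
Now let $\F$ be a countable class of measurable functions bounded by $U$, and put
$$Z=\sup_{f\in\F}\sum_{i=1}^nf(\xi_i),\qquad V=\E\Big[\sup_{f\in\F}\sum_{i=1}^nf^2(\xi_i)\Big].$$
Talagrand \cite{T96} proved that there are absolute constants $K,c_1,c_2$ such that, for any positive $t$,
\begin{equation}\label{tal}
\PP\big(\pm(Z-\E[Z])\ge t\big)\le K\exp\Big\{-\frac{t^2}{2(c_1V+c_2Ut)}\Big\}.
\end{equation}
Massart \cite{M00} asked whether one can take
\begin{equation}\label{massart}
K=1,\qquad c_1=1,\qquad c_2=1/3,
\end{equation}
as for a single function. Klein and Rio \cite[Section 1]{KR05} record the corresponding conjecture in Bennett's form.

The known answers are of three kinds. The first kind keeps the factor $V$. Massart \cite{M00} obtained $c_1=8$. For centered functions one has $\Var(Z)\le2V$, and the entropy method gives $c_1=4$ for the upper tail; see \cite[Chapters 11 and 12]{BLM13}. Related estimates are due to Bobkov \cite{Bo96}, Panchenko \cite{P01} and Samson \cite{S07}. As far as we know, no value $c_1<2$ was available, even for centered functions of i.i.d.\ observations.

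The second kind changes the variance factor. For centered functions, Rio \cite{R02}, Bousquet \cite{B02}, Klein \cite{K02} and Klein and Rio \cite{KR05} reached $c_1=1$ after replacing $V$ by
$$v=\sup_{f\in\F}\sum_{i=1}^n\E[f^2(\xi_i)]+2U\,\E[Z].$$
In particular, Bousquet obtained all the constants (\ref{massart}) with $v$, for the upper tail in the i.i.d.\ case. These results do not contain (\ref{tal}), because $v/V$ can be arbitrarily large. For example, let $Z$ be the Euclidean norm of a sum of $n$ uniform unit vectors of $\mathbf R^d$, with $\sqrt n\le d\le n$. Then $V$ is of order $n/d$, while $v$ is of order $\sqrt n$.

The third kind is due to Fan \cite{F17}, whose paper is our starting point. From a martingale inequality he deduced (\ref{tal}) with $K=c_1=1$ and with $\Var(Z)$ in place of $V$, but with $c_2=\frac{2^{5/2}}3\sqrt n$.

In this paper we answer the question with Talagrand's own factor $V$. The answer depends on whether the observations have the same law.

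If they do, \emph{the constants (\ref{massart}) are valid for both tails as soon as $n\ge n_0$}, where $n_0$ is an absolute constant (Theorem \ref{main}). No centering is required, and $n_0$ does not depend on the law, the class or $t$. We do not settle the sample sizes $n<n_0$. For these we have explicit bounds with a correction term, such as Bennett's inequality for the upper tail with variance factor $V+4U\sqrt V$.

If the laws may differ, the answer is negative. The smallest possible $c_1$ is $4$, and it is $2$ for centered functions (Theorem \ref{noniid}).

For a Poisson process $\Pi$ no correction is needed. If $Z$ is a supremum of compensated integrals of functions $f\in\F$, bounded or not, then for any real $\lambda$,
\begin{equation}\label{LKintro}
\ln\E\big[e^{\lambda(Z-\E[Z])}\big]\le\E\Big[\sup_{f\in\F}\int\big(e^{\lambda f}-1-\lambda f\big)\,d\Pi\Big].
\end{equation}
For a single function this is an equality, namely the L\'evy--Khintchine formula.

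Our method starts from the sequential coupling of Marton \cite{Ma96} (see also Dembo \cite{D97}), which compares a sample with its exponential tilt. The new ingredient is a third sample. It is exactly i.i.d., so its sums of squares are controlled by $V$. It is also correlated with the maximizing function, in such a way that it accounts at once for the points that the coupling removes and for those that it inserts. Estimating these two groups separately would count $V$ twice. The remaining error is a martingale with values in $L^2(\mu)$, where $\mu$ is the common law.

Section \ref{s2} states the main theorem and derives it from three bounds on the Laplace transform. These bounds are proved in Section \ref{s3}. Unbounded classes and Poisson processes are treated in Section \ref{s4}, and observations with different laws in Section \ref{s5}.

\section{Concentration inequalities for identically distributed observations}\label{s2}

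Let $\mu_i$ be the law of $\xi_i$, written $\mu$ in the i.i.d.\ case, and let $\mu(g)=\int g\,d\mu$. We allow additive constants. Given real numbers $(m_f)_{f\in\F}$ that are bounded above, set
\begin{equation}\label{Z}
Z=Z(\xi)=\sup_{f\in\F}\Big\{m_f+\sum_{i=1}^nf(\xi_i)\Big\}.
\end{equation}
This covers centered sums and, on passing to $\F\cup(-\F)$, absolute values. We keep the definition of $V$, and put
$$U=\sup_{f\in\F}\|f\|_\infty,\qquad \sigma^2=\sup_{f\in\F}\sum_{i=1}^n\mu_i(f_-^2),$$
where $f_\pm=\max(\pm f,0)$. Note that $\sum_i\mu_i(f^2)\le V$ for every $f\in\F$, so that $\sigma^2\le V$. Write
$$\varphi(s)=e^s-1-s,\qquad h(r)=(1+r)\ln(1+r)-r,$$
$$\psi(\lambda)=\ln\E\big[e^{\lambda(Z-\E[Z])}\big],\qquad \Phi(\lambda)=\E\Big[\sup_{f\in\F}\sum_{i=1}^n\varphi(\lambda f(\xi_i))\Big].$$
Since $\varphi(s)/s^2$ is increasing,
\begin{equation}\label{PhiV}
\Phi(\lambda)\le V\varphi(|\lambda|)\qquad\text{if } U\le1.
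\end{equation}
The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

In the proofs for bounded classes we may assume $U\le1$, by scaling. We may also assume that $\F$ is finite, by taking an increasing limit of finite subclasses. For $x\in\mathcal X^n$, let $f_x$ be the first maximizer in (\ref{Z}) for a fixed ordering of $\F$. Then $f_x$ is a symmetric function of $x$, and
\begin{equation}\label{sub}
Z(x)-Z(y)\le\sum_{i=1}^n\big(f_x(x_i)-f_x(y_i)\big),\qquad x,y\in\mathcal X^n.
\end{equation}

\subsection{Talagrand's inequality with Bernstein's constants}

\begin{theorem}\label{main}
There is an absolute constant $n_0$ with the following property. Assume that $\xi_1,\dots,\xi_n$ are i.i.d., that $n\ge n_0$ and that $0<U<\infty$. Then, for any positive $t$,
\begin{equation}\label{mainineq}
\PP\big(Z-\E[Z]\ge t\big)\le\exp\Big\{-\frac{t^2}{2(V+\frac13Ut)}\Big\}.
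\end{equation}
The probability $\PP(Z-\E[Z]\le-t)$ satisfies the same bound.
\end{theorem}

Theorem \ref{main} rests on the following comparisons of $\psi$ with $\Phi$, which hold for every $n$.

\begin{theorem}\label{laplace}
Assume that $\xi_1,\dots,\xi_n$ are i.i.d.\ and that $U\le1$. Then
\begin{align}
\psi(\lambda)&\le\Phi(\lambda)+\lambda\sigma\,(1-e^{-2\lambda}),&&\lambda\ge0,\label{L1}\\
\psi(\lambda)&\le\Phi(\lambda)+C\lambda^2\big(1+\ln n+|\lambda|\sqrt V\big),&&|\lambda|\le2,\label{L2}\\
\psi(\lambda)&\le\Phi(\lambda)+14\,\lambda^2e^{4|\lambda|}\,V\,n^{-1/4},&&\lambda\in\mathbf R.\label{L3}
\end{align}
\end{theorem}

\begin{remark}
We comment on these two theorems.
\begin{enumerate}
\item The constants in (\ref{mainineq}) are optimal, already for a single function. The central limit theorem forces $c_1\ge1$. Given $c_1=1$, the Poisson rate function $h(r)=r^2/2-r^3/6+\cdots$ forces $c_2\ge1/3$. Taking $f=-\ind_A$ and $t=n\mu(A)\to0$ forces $K\ge1$.

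\item Our value of $n_0$ is very large, and we have not tried to optimize it. Since $|Z-\E[Z]|\le2nU$, inequality (\ref{tal}) holds for all i.i.d.\ samples with $c_1=1$, $c_2=1/3$ and an absolute $K$.

\item For numerical use, note that $\lambda(1-e^{-2\lambda})\le4\varphi(\lambda)$ for $\lambda\ge0$. Hence (\ref{L1}) gives, for every $n$ and any positive $t$,
\begin{equation}\label{explicit}
\PP\big(Z-\E[Z]\ge t\big)\le\exp\Big\{-\frac{V+4U\sigma}{U^2}\,h\Big(\frac{Ut}{V+4U\sigma}\Big)\Big\}.
\end{equation}
For nonnegative functions $\sigma=0$, and this is exactly Bennett's bound.

\item Letting $\lambda\to0$ in (\ref{L2}) and (\ref{L3}), we obtain
\begin{equation}\label{var}
\Var(Z)\le V+\min\big\{CU^2(1+\ln n),\ 28\,Vn^{-1/4}\big\}.
\end{equation}

\item One cannot replace $V$ by $\Var(Z)$ in (\ref{mainineq}). For Rademacher variables, $Z=(\sum_i\xi_i)_+$ has $V=n$ and $\Var(Z)\sim(\frac12-\frac1{2\pi})n$, while $Z/\sqrt n$ converges in law to the positive part of a standard normal variable. Thus the factor $\sqrt n$ in Fan's inequality cannot be replaced by $o(\sqrt n)$.
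\end{enumerate}
\end{remark}

\subsection{From the Laplace transform to the tails}

Bernstein's bound is slightly weaker than Bennett's. The difference absorbs the error terms in (\ref{L2}) and (\ref{L3}), except when $t$ is at most of order $\sqrt{V\ln n}$. In that range we improve Markov's inequality.

\medskip
\noindent\emph{Proof of Theorem \ref{main}.} We may assume $U=1$ and $V>0$. Let $S$ be $Z-\E[Z]$ or its negative, and fix $t>0$. Put
$$B=\frac{t^2}{2(V+t/3)},\qquad\rho=1+\frac t{3V},\qquad\theta=\frac32\big(1-\rho^{-2}\big),\qquad x=\theta\sqrt V.$$
We have $B=\frac92V(\rho-1)^2/\rho$, and therefore
\begin{align*}
\theta t-B&=\frac{9V}2\Big(1-\sqrt{1-2\theta/3}\Big)^2=V\sum_{k\ge2}\frac{(2k-3)!!}{3^{k-2}}\,\frac{\theta^k}{k!}\\
&\ge V\varphi(\theta)+\frac{\theta^2x^2}{36}.
\end{align*}
Define $\varepsilon$ by $\E[e^{\theta(S-t)}]=e^{-B+\varepsilon}$. Since $\theta<3/2$, inequalities (\ref{PhiV}), (\ref{L2}) and (\ref{L3}) give
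$$\varepsilon\le\theta^2\Big(C(1+\ln n+x)-\frac{x^2}{36}\Big)\qquad\text{and}\qquad\varepsilon\le x^2\Big(Cn^{-1/4}-\frac{\theta^2}{36}\Big).$$
If $\varepsilon\le0$, Markov's inequality finishes the proof. So assume $\varepsilon>0$. If $n_0$ is large enough, the last two bounds imply
\begin{equation}\label{range}
x^2\le C\ln n,\qquad\theta\le1,\qquad\varepsilon\le Cn^{-1/4}\ln n,
\end{equation}
and (\ref{var}) implies $\Var(S)\le\frac32V$. From $\theta\le1$ we get $\rho^2\le3$. Hence
$$t=\frac{2\rho^2}{\rho+1}\,\theta V\le3V\qquad\text{and}\qquad B\le\theta t\le3V.$$

Let $p=\PP(S\ge t)$. By Cantelli's inequality, $p\le(1+\frac{2t^2}{3V})^{-1}$. If $t\le\sqrt V$, this is at most $e^{-t^2/(2V)}\le e^{-B}$, because $\ln(1+s)\ge\frac34s$ on $[0,\frac23]$. It remains to rule out the case
$$t>\sqrt V\qquad\text{and}\qquad p>e^{-B}.$$
In this case $\sqrt V>1/3$ and $e^{-3V}<p\le3/5$. We claim that
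\begin{equation}\label{expand}
\PP(A)\ge\tfrac32\,p,\qquad\text{where } A=\big\{S>t-20\sqrt V\big\}.
\end{equation}

Let $\Gamma=\max_f\sum_if^2(\xi_i)$. Applying (\ref{L1}) with $\lambda=1$ to the nonnegative class $\{f^2:f\in\F\}$ gives $\E[e^\Gamma]\le e^{2V}$. By Jensen's inequality,
$$\E[\Gamma\,|\,A]\le\ln\frac{e^{2V}}{\PP(A)}\le5V.$$
Put $s=14\sqrt V$ and $G=\min\{(S-t+s)_+,\,s\}$. A superscript $(i)$ will indicate that $\xi_i$ is replaced by an independent copy $\xi_i'$. If $G\ne G^{(i)}$, then $S>t-s-2$, so $A$ occurs. If $Z>Z^{(i)}$, then $|G-G^{(i)}|\le f_\xi(\xi_i)-f_\xi(\xi'_i)$ by (\ref{sub}). Hence the Efron--Stein inequality and the symmetry between $\xi_i$ and $\xi_i'$ give
\begin{align*}
\Var(G)&\le\sum_{i=1}^n\E\big[(G-G^{(i)})^2\ind_{\{Z>Z^{(i)}\}}\big]\\
&\le\E\big[(2\Gamma+2V)\ind_A\big]\le12\,V\,\PP(A).
\end{align*}
On the other hand,
$$\Var(G)\ge s^2\,\PP(G=s)\,\PP(G=0)\ge196\,Vp\,(1-\PP(A)).$$
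If (\ref{expand}) failed, we would have $\PP(A)<\frac32p\le\frac9{10}$, and so $19.6\,Vp\le18\,Vp$. This proves (\ref{expand}).

By (\ref{expand}) and (\ref{range}),
$$e^{-B+\varepsilon}=\E\big[e^{\theta(S-t)}\big]\ge p\Big(1+\frac12e^{-20x}\Big)\ge p\Big(1+\frac12e^{-C\sqrt{\ln n}}\Big).$$
Since $\varepsilon\le Cn^{-1/4}\ln n$, the last factor exceeds $e^\varepsilon$ when $n_0$ is large enough. Thus $p\le e^{-B}$, a contradiction.\hfill\qed

\section{Bounds on the Laplace transform}\label{s3}

In this section $\F$ is finite and $U\le1$. We fix $\lambda\ne0$ and write $\theta=|\lambda|$.

\subsection{The tilted law}

In this subsection the laws $\mu_i$ may differ. Let $Q$ be the law of $\xi$ tilted by $e^{\lambda Z}/\E[e^{\lambda Z}]$. Under $Q$, the density of $\xi_i$ with respect to $\mu_i$, given $\xi_j=x_j$ for $j<i$, is
$$u_i(y)=u_i(y\,|\,x_1,\dots,x_{i-1})=\frac{\E[e^{\lambda Z(x_1,\dots,x_{i-1},y,\xi_{i+1},\dots,\xi_n)}]}{\E[e^{\lambda Z(x_1,\dots,x_{i-1},\xi_i,\dots,\xi_n)}]}.$$
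Changing one coordinate changes $Z$ by at most $2$. Hence
\begin{equation}\label{ubound}
\sup u_i\le e^{2\theta}\inf u_i\qquad\text{and}\qquad e^{-2\theta}\le u_i\le e^{2\theta}.
\end{equation}
By the chain rule, the relative entropy of $Q$ is
\begin{equation}\label{H}
H:=\lambda\psi'(\lambda)-\psi(\lambda)=\sum_{i=1}^n\E_Q\big[\mu_i(h(u_i-1))\big].
\end{equation}
Put
$$W=\E\Big[\sup_{f\in\F}\sum_{i=1}^n\int\big(f(\xi_i)-f(y)\big)^2\mu_i(dy)\Big].$$
Then $W\le4V$, and $W\le2V$ if $\mu_i(f)=0$ for all $i$ and $f$. We need a preliminary estimate of a known type; compare \cite{M00,BLM03,S07}.

\begin{lemma}\label{apriori}
We have $H\le\frac12\theta^2e^{4\theta}W$. In the i.i.d.\ case we also have, for every $i$,
\begin{equation}\label{chi}
\E_Q\big[\mu((u_i-1)^2)\big]\le\frac{4\theta^2e^{6\theta}V}n,\qquad\E_Q\Big[\sum_{j=1}^nf_\xi^2(\xi_j)\Big]\le e^{2\theta}V.
\end{equation}
\end{lemma}

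\noindent\emph{Proof.} First, for any nonnegative functions $g_{f,i}$,
\begin{equation}\label{thin}
\E_Q\Big[\max_f\sum_ig_{f,i}(\xi_i)\Big]\le e^{2\theta}\,\E\Big[\max_f\sum_ig_{f,i}(\xi_i)\Big].
\end{equation}
Indeed, take $X$ with law $Q$. Keep $X_i$ with probability $\min(1,1/u_i(X_i))\ge e^{-2\theta}$, and otherwise replace it by a point with density proportional to $(1-u_i)_+$. The new sample has law $\mu_1\otimes\dots\otimes\mu_n$. Evaluating its sum at the function that is optimal for $X$ gives (\ref{thin}).

Next, write $u=u_i$. Differentiate the entropy of $u\wedge r$ with respect to $r$, and then apply Jensen's inequality. This gives
\begin{align*}
\mu_i(h(u-1))&=\int_0^\infty\mu_i(u>r)\ln\frac r{\mu_i(u\wedge r)}\,dr\\
&\le\int_0^\infty\mu_i(u>r)\,\mu_i\Big(\ln\frac r{u\wedge r}\Big)dr\\
&=\iint_{u(x)>u(y)}J(x,y)\,\mu_i(dx)\mu_i(dy),
\end{align*}
where
$$J(x,y)=u(x)\,\varphi\Big(\ln\frac{u(y)}{u(x)}\Big)=u(y)\,h\Big(\frac{u(x)}{u(y)}-1\Big).$$
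Let $\Delta_i(y)=|f_\xi(\xi_i)-f_\xi(y)|\le2$. Let $\E^x$ denote expectation under $Q$ given the first $i-1$ coordinates and $\xi_i=x$. If $\lambda>0$, then (\ref{sub}) and Jensen's inequality give $u(y)/u(x)\ge\exp\{-\theta\E^x[\Delta_i(y)]\}$, so that
$$J(x,y)\le\tfrac12\theta^2\,u(x)\,\E^x[\Delta_i^2(y)].$$
If $\lambda<0$, then (\ref{sub}) gives $u(x)/u(y)\le\E^y[e^{\theta\Delta_i(x)}]$. The function $h$ is convex and increasing on $[0,\infty)$, and $h(e^s-1)\le\frac12s^2e^s$ for $s\ge0$. Hence
$$J(x,y)\le\tfrac12\theta^2e^{2\theta}\,u(y)\,\E^y[\Delta_i^2(x)].$$
In both cases,
\begin{equation}\label{onestep}
\E_Q\big[\mu_i(h(u_i-1))\big]\le\tfrac12\theta^2e^{2\theta}\,\E_Q\big[\mu_i(\Delta_i^2)\big].
\end{equation}
Summing over $i$ and using (\ref{thin}), we obtain the bound on $H$.

In the i.i.d.\ case $Q$ is exchangeable. So the right side of (\ref{onestep}) does not depend on $i$, and it is at most $2\theta^2e^{4\theta}V/n$. Moreover, $h(u_i-1)\ge\frac12e^{-2\theta}(u_i-1)^2$ by (\ref{ubound}). This proves the first part of (\ref{chi}). The second part follows from (\ref{thin}).\hfill\qed

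\subsection{A coupling of three samples}

For the rest of this section the observations are i.i.d. We construct three samples $X,Y,T$, and we write $\G_i$ for the $\sigma$-field generated by their first $i$ coordinates. There are two cases.
\begin{itemize}
\item If $\lambda>0$, let $X$ have law $Q$. Put $u_i=u_i(\cdot\,|X_1,\dots,X_{i-1})$ and $(p_i,p_i')=(u_i,1)$.
\item If $\lambda<0$, let $X$ have law $\mu^{\otimes n}$. Put $u_i=u_i(\cdot\,|Y_1,\dots,Y_{i-1})$ and $(p_i,p_i')=(1,u_i)$.
\end{itemize}
In both cases $\lambda(u_i-1)=\theta(p_i-p_i')$. Define
$$a_i=(p_i-p_i')_+,\qquad b_i=(p_i'-p_i)_+,\qquad\delta_i=\mu(a_i)=\mu(b_i),$$
$$A_i=\{a_i>0\},\qquad q_i=\mu(A_i^c),\qquad w_i=\frac{a_i}{p_i},\qquad\kappa_i=\frac{\ind_{A_i}}{p_i}.$$
We have $q_i>0$. Since $p_i\ge1$ on $A_i$, the functions $w_i$ and $\kappa_i$ take values in $[0,1]$. For $i=1,\dots,n$ in turn, and using new randomness each time, proceed as follows.
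\begin{itemize}
\item With probability $1-w_i(X_i)$, set $Y_i=X_i$. Otherwise draw $Y_i$ from the density $b_i/\delta_i$.
\item With probability $\kappa_i(X_i)$, set $T_i=X_i$. Otherwise draw $T_i$ from the density $\ind_{A_i^c}/q_i$.
\end{itemize}
Step $i$ does not look at $X_{i+1},\dots,X_n$. Thus, given $\G_{i-1}$, the variables $X_i,\dots,X_n$ are exchangeable, and $X_i,Y_i,T_i$ have the respective densities $p_i,\,p_i',\,1$. It follows that $T$ has law $\mu^{\otimes n}$, and that $Y$ has law $\mu^{\otimes n}$ if $\lambda>0$ and law $Q$ if $\lambda<0$.

From now on $f$ denotes the random function $f_X$. By (\ref{H}) and (\ref{sub}),
\begin{align}
\psi(\lambda)+H&=\theta\,\E[Z(X)-Z(Y)]\le\theta\sum_{i=1}^n\E\big[f(X_i)-f(Y_i)\big],\label{upper}\\
\Phi(\lambda)+H&\ge\sum_{i=1}^n\E\big[\varphi(\lambda f(T_i))+h(u_i(T_i)-1)\big].\label{lower}
\end{align}
We compare the two right sides by means of the identity
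\begin{equation}\label{young}
\varphi(s)+h(u-1)=(u-1)s+u\,\varphi(s-\ln u),\qquad u>0,\ s\in\mathbf R,
\end{equation}
whose last term is nonnegative. Put
$$\omega_i=\frac{w_i}{\delta_i},\qquad\alpha_i=\frac{1-\kappa_i}{q_i},\qquad D_i=-\lambda f_--\ln u_i.$$
When $\delta_i=0$ we set $\omega_i=1$. Such a step contributes a nonpositive amount to (\ref{keyineq}) below, and it is omitted in the estimates. Both $\omega_i(X_i)$ and $\alpha_i(X_i)$ have conditional mean $1$ given $\G_{i-1}$.

\begin{lemma}\label{key}
We have
\begin{multline}\label{keyineq}
\psi(\lambda)-\Phi(\lambda)\le\sum_{i=1}^n\E\Big[\theta\,(\omega_i-\alpha_i)(X_i)\,\mu(b_if_-)\\
-\alpha_i(X_i)\,\mu\big(\ind_{A_i^c}\,u_i\,\varphi(D_i)\big)\Big].
\end{multline}
\end{lemma}

\noindent\emph{Proof.} Condition on $\G_{i-1}$ and on the whole of $X$. The $i$-th term of (\ref{upper}) is then seen to be at most
$$\theta\,\E\big[w_i(X_i)f(X_i)+\omega_i(X_i)\,\mu(b_if_-)\big].$$
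In (\ref{lower}), apply (\ref{young}) with $s=\lambda f$ on $A_i$, where $\kappa_i\lambda(u_i-1)=\theta w_i$. On $A_i^c$, where $\lambda(u_i-1)=-\theta b_i$, use $\varphi(\lambda f)\ge\varphi(-\lambda f_-)$ and apply (\ref{young}) with $s=-\lambda f_-$. This shows that the $i$-th term of (\ref{lower}) is at least
$$\E\Big[\theta w_i(X_i)f(X_i)+\alpha_i(X_i)\,\mu\big(\theta b_if_-+\ind_{A_i^c}u_i\varphi(D_i)\big)\Big].$$
Subtracting gives (\ref{keyineq}).\hfill\qed

\subsection{Proof of Theorem \ref{laplace}}

\noindent\emph{Proof of (\ref{L1}).} Let $\lambda>0$. Dropping the last term in (\ref{keyineq}), we get
$$\psi(\lambda)-\Phi(\lambda)\le\lambda\,\E[\mu(Mf_-)],\qquad M=\sum_{i=1}^n(\omega_i-\alpha_i)(X_i)\,b_i.$$
The summands of $M$ are martingale differences with values in $L^2(\mu)$. Let $r=\delta_i/q_i$, so that $r\le\sup b_i=1-\inf u_i$. The function $\delta_i(\omega_i-\alpha_i)$ equals $(1-r)w_i$ on $A_i$ and $-r$ on $A_i^c$. Also $w_i\le1-1/\sup u_i$ and $\mu(u_iw_i)=\delta_i$. Therefore, by (\ref{ubound}),
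\begin{align*}
\delta_i^2\,\E\big[(\omega_i-\alpha_i)^2(X_i)\,\big|\,\G_{i-1}\big]&\le(1-r)\,\delta_i\Big(1-\frac1{\sup u_i}\Big)+r^2q_i\\
&=\delta_i\Big(1-\frac{1-r}{\sup u_i}\Big)\le\delta_i(1-e^{-2\lambda}).
\end{align*}
Since $\mu(b_i^2)\le\delta_i(1-e^{-2\lambda})$, orthogonality gives $\E[\mu(M^2)]\le n(1-e^{-2\lambda})^2$. As $\mu(f_-^2)\le\sigma^2/n$, inequality (\ref{L1}) follows from the Cauchy--Schwarz inequality.\hfill\qed

\medskip
\noindent\emph{Proof of (\ref{L2}).} Now we keep the last term of (\ref{keyineq}) and use exchangeability. Since $\theta\le2$, we have
\begin{equation}\label{small}
a_i\le C\theta,\qquad b_i\le C\theta,\qquad|D_i|\le3\theta,\qquad u_i\varphi(D_i)\ge cD_i^2.
\end{equation}
Write $\theta f_-=-\mathrm{sign}(\lambda)(D_i+\ln u_i)$. The part $\ln u_i$ is $\G_{i-1}$-measurable, so it contributes nothing to the expectation of the first term in (\ref{keyineq}). Moreover, given $\G_{i-1}$, the function $D_i$ depends symmetrically on $X_i,\dots,X_n$. We may therefore replace $\omega_i(X_i)$ and $\alpha_i(X_i)$ by the averages
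$$\bar\omega=\frac1{n-i+1}\sum_{j=i}^n\omega_i(X_j),\qquad\bar\alpha=\frac1{n-i+1}\sum_{j=i}^n\alpha_i(X_j).$$
So the $i$-th term of (\ref{keyineq}) is at most $\E[R_i]$, where
$$R_i=|\bar\omega-\bar\alpha|\,\mu(b_i|D_i|)-c\,\bar\alpha\,\mu(\ind_{A_i^c}D_i^2).$$
Recall that $b_i$ vanishes on $A_i$. If $\bar\alpha\ge1/2$, completing the square gives
$$R_i\le C(\bar\omega-\bar\alpha)^2\mu(b_i^2)\le C\theta\delta_i(\bar\omega-\bar\alpha)^2.$$
If $\bar\alpha<1/2$, then $R_i\le3\theta\delta_i|\bar\omega-\bar\alpha|\le6\theta\delta_i|\bar\omega-\bar\alpha|\,|1-\bar\alpha|$. In either case,
\begin{equation}\label{Ri}
R_i\le C\theta\delta_i\big((\bar\omega-1)^2+(\bar\alpha-1)^2\big).
\end{equation}

Let $\gamma$ be $\omega_i-1$ or $\alpha_i-1$, and let $\bar\gamma$ be its average over $X_i,\dots,X_n$. By (\ref{small}),
$$\omega_i\le\frac{C\theta}{\delta_i}\qquad\text{and}\qquad\alpha_i\le\frac1{q_i}\le\frac{\sup b_i}{\delta_i}\le\frac{C\theta}{\delta_i}.$$
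Both functions are nonnegative with mean $1$ under $p_i\mu$. Hence $\mu(p_i\gamma)=0$ and $\mu(p_i\gamma^2)\le C\theta/\delta_i$, and by (\ref{ubound}) also $\mu(\gamma^2)\le C\theta/\delta_i$. By exchangeability,
$$\E[\bar\gamma^2\,|\,\G_{i-1}]\le\frac{C\theta}{\delta_i(n-i+1)}+\big|\E[\gamma(X_i)\gamma(X_{i+1})\,|\,\G_{i-1}]\big|.$$
The last term is absent if $i=n$, and it vanishes if $\lambda<0$. If $\lambda>0$ and $i<n$, it equals
$$\Big|\E\big[\gamma(X_i)\,\mu\big(\gamma\,(u_{i+1}-u_i)\big)\,\big|\,\G_{i-1}\big]\Big|\le\frac{C\theta}{\delta_i}\,e_i,$$
where $e_i^2=\E[\mu((u_{i+1}-u_i)^2)\,|\,\G_{i-1}]$. Set $e_i=0$ in the other cases. Then (\ref{Ri}) gives
\begin{equation}\label{sumR}
\psi(\lambda)-\Phi(\lambda)\le C\theta^2\sum_{i=1}^n\Big(\frac1{n-i+1}+\E[e_i]\Big).
\end{equation}
Finally, the symmetry of $Z$ gives
$$\int u_{i+1}(y\,|\,x_1,\dots,x_i)\,u_i(x_i\,|\,x_1,\dots,x_{i-1})\,\mu(dx_i)=u_i(y\,|\,x_1,\dots,x_{i-1}).$$
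Thus $(u_i(y))_{i\le n}$ is a martingale under $Q$ for every $y$. By (\ref{chi}),
$$\sum_{i=1}^n\E[e_i^2]\le\E_Q\big[\mu((u_n-1)^2)\big]\le C\theta^2V/n.$$
Hence $\sum_i\E[e_i]\le C\theta\sqrt V$, and (\ref{L2}) follows from (\ref{sumR}).\hfill\qed

\medskip
\noindent\emph{Proof of (\ref{L3}).} We add a little resampling to the coupling, so that the new points have well spread densities. Put
$$\eta=n^{-1/4},\qquad d_i=\mu((u_i-1)^2)^{1/2}\le e^\theta,\qquad\tau_i=\eta e^{-\theta}d_i\le1,$$
$$\tilde w_i=w_i+\tau_i(1-w_i),\qquad\tilde b_i=b_i+\tau_i(p_i\wedge p_i'),$$
$$\tilde\kappa_i=(1-\eta)\kappa_i,\qquad\ell_i=1-(1-\eta)\ind_{A_i}.$$
Set $Y_i=X_i$ with probability $1-\tilde w_i(X_i)$, and otherwise draw $Y_i$ from the density $\tilde b_i/\mu(\tilde b_i)$. Set $T_i=X_i$ with probability $\tilde\kappa_i(X_i)$, and otherwise draw $T_i$ from the density $\ell_i/\mu(\ell_i)$. We have
$$\mu(p_i\tilde w_i)=\mu(\tilde b_i)=\delta_i+\tau_i(1-\delta_i)\ge\tau_i,\qquad\mu(p_i(1-\tilde\kappa_i))=\mu(\ell_i)\ge\eta.$$
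Therefore the conditional densities of $Y_i$ and $T_i$ are still $p_i'$ and $1$, and (\ref{upper}) and (\ref{lower}) remain valid. Let
$$\tilde\omega_i=\frac{\tilde w_i(X_i)}{\mu(\tilde b_i)},\qquad\tilde\alpha_i=\frac{1-\tilde\kappa_i(X_i)}{\mu(\ell_i)},$$
with $\tilde\omega_i=1$ if $d_i=0$. Both have conditional mean $1$. Using (\ref{young}) with $s=\lambda f$, we get
\begin{align*}
\psi(\lambda)+H&\le\theta\sum_i\E\big[\tilde w_i(X_i)f(X_i)-\tilde\omega_i\,\mu(\tilde b_if)\big],\\
\Phi(\lambda)+H&\ge\theta\sum_i\E\big[(1-\eta)w_i(X_i)f(X_i)+\tilde\alpha_i\,\mu((\eta a_i-b_i)f)\big].
\end{align*}
Hence $\psi(\lambda)-\Phi(\lambda)\le\theta(I_1-I_2-I_3)$, where
\begin{align*}
I_1&=\sum_i\E\big[\big(\eta w_i+\tau_i(1-w_i)\big)(X_i)\,f(X_i)\big],\\
I_2&=\sum_i\E\big[\mu\big((\eta a_i+\tau_i(p_i\wedge p_i'))f\big)\big],\\
I_3&=\E\big[\mu((M_1+M_2)f)\big],
\end{align*}
and
$$M_1=\sum_i(\tilde\omega_i-1)\tilde b_i,\qquad M_2=\sum_i(\tilde\alpha_i-1)(\eta a_i-b_i).$$

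Let $\chi=\sum_i\E[d_i^2]$. We have $\mu(p_iw_i^2)\le\mu(a_i^2)\le d_i^2$, as well as $p_i\wedge p_i'\le1$ and $\mu(f^2)\le V/n$. So the Cauchy--Schwarz inequality and (\ref{chi}) give
$$|I_1|\le2\eta e^\theta\sqrt{\chi V},\qquad|I_2|\le2\eta\sqrt{\chi V}.$$
The conditional variance of $\tilde w_i(X_i)$ is at most $d_i^2$, and for $d_i>0$,
$$\frac{\mu(\tilde b_i^2)^{1/2}}{\mu(\tilde b_i)}\le\frac{d_i+\tau_i}{\tau_i}\le\frac{2e^\theta}\eta.$$
The conditional variance of $\tilde\alpha_i$ is at most $\eta^{-2}$, and $\mu((\eta a_i-b_i)^2)\le d_i^2$. By orthogonality of martingale differences,
$$\E[\mu(M_1^2)]\le4e^{2\theta}\eta^{-2}\chi,\qquad\E[\mu(M_2^2)]\le\eta^{-2}\chi.$$
Since $\mu(f^2)\le\eta^4V$, it follows that $|I_3|\le3\eta e^\theta\sqrt{\chi V}$. Altogether,
$$\psi(\lambda)-\Phi(\lambda)\le7\,\theta\eta e^\theta\sqrt{\chi V}.$$
By (\ref{chi}) we have $\chi\le4\theta^2e^{6\theta}V$, which gives (\ref{L3}).\hfill\qed

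\section{Concentration for unbounded classes and Poisson processes}\label{s4}

\subsection{Classes satisfying a Bernstein condition}

Tail bounds for unbounded classes often involve an Orlicz norm of $\max_i\sup_f|f(\xi_i)|$; see Adamczak \cite{A08}. The next result uses instead the direct analogue of Bernstein's moment condition. It keeps the classical constants, at the price of a shift by $\sigma\le\sqrt V$.

\begin{theorem}\label{unbounded}
Assume that $\xi_1,\dots,\xi_n$ are i.i.d.\ and that $V<\infty$. Then $\psi(\lambda)\le\Phi(\lambda)+\lambda\sigma$ for all $\lambda\ge0$. Suppose moreover that, for some $L>0$,
$$\E\Big[\sup_{f\in\F}\sum_{i=1}^nf_+^k(\xi_i)\Big]\le\frac{k!}2\,L^{k-2}\,V\qquad\text{for all }k\ge3.$$
Then, for any positive $t$,
$$\PP\big(Z-\E[Z]\ge\sigma+t\big)\le\exp\Big\{-\frac{t^2}{2(V+Lt)}\Big\}.$$
\end{theorem}

\noindent\emph{Proof.} For bounded classes, the first claim follows from (\ref{L1}) by scaling. Truncating the functions to $[-k,k]$, or passing to a subclass, does not increase $\Phi$ or $\sigma$. All the sums involved are dominated by the integrable variable $(n\sup_f\sum_if^2(\xi_i))^{1/2}$. So dominated convergence and Fatou's lemma give the claim, first for finite and then for countable classes.

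Next, $\varphi(s)\le s^2/2+\sum_{k\ge3}s_+^k/k!$. The moment condition therefore gives $\Phi(\lambda)\le\lambda^2V/(2(1-L\lambda))$ for $0\le\lambda<1/L$. Apply Markov's inequality with $\lambda=t/(V+Lt)$.\hfill\qed

\subsection{Maxima of Poisson integrals}

Reynaud-Bouret \cite{RB03} proved Talagrand type inequalities for Poisson processes, with constants larger than those of Bernstein. Transport inequalities for such processes were obtained by Gozlan, Herry and Peccati \cite{GHP}, who also use approximation by binomial processes. In our setting, the error term in (\ref{L3}) disappears under this approximation.

\begin{theorem}\label{poisson}
Let $\Pi$ be a Poisson process on $\mathcal X$ with $\sigma$-finite intensity $\nu$, and let $\F$ be a countable subset of $L^2(\nu)$. Set
$$Z=\sup_{f\in\F}\Big\{m_f+\int f\,d(\Pi-\nu)\Big\},\qquad V=\E\Big[\sup_{f\in\F}\int f^2\,d\Pi\Big],$$
and assume $\E[Z]<\infty$. Then (\ref{LKintro}) holds for any real $\lambda$, and $\Var(Z)\le V$. If the functions are bounded by $U$ and $0<V<\infty$, then, for any positive $t$,
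$$\PP\big(\pm(Z-\E[Z])\ge t\big)\le\exp\Big\{-\frac V{U^2}\,h\Big(\frac{Ut}V\Big)\Big\}.$$
\end{theorem}

\noindent\emph{Proof.} Assume first that $\nu$ and $\F$ are finite and that $U\le1$. The terms $\nu(f)$ can then be absorbed into $m_f$. Add to $\mathcal X$ a point $o$ at which all the functions vanish, and take $n$ i.i.d.\ points with law
$$\frac\nu n+\Big(1-\frac{\nu(\mathcal X)}n\Big)\delta_o.$$
The number of points in $\mathcal X$ is binomial. Its probabilities converge to those of $\Pi(\mathcal X)$, and are bounded by $e^{\nu(\mathcal X)}$ times the latter. Given their number, the points have the same law in the two models. All the functionals in (\ref{L3}) grow at most exponentially in this number. Letting $n\to\infty$ in (\ref{L3}), we obtain (\ref{LKintro}) by dominated convergence. Letting $\lambda\to0$ gives $\Var(Z)\le V$.

For a general finite class, replace $f$ by $f\ind_{\mathcal X_k}\ind_{\{|f|\le k\}}$, where $\mathcal X_k\uparrow\mathcal X$ and $\nu(\mathcal X_k)<\infty$. This does not increase $V$ or the right side of (\ref{LKintro}), and the corresponding maxima converge to $Z$ in $L^2$. Fatou's lemma gives both inequalities. Countable classes follow by monotone convergence and Fatou's lemma.

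For bounded functions, the right side of (\ref{LKintro}) is at most $V\varphi(|\lambda|U)/U^2$. Optimizing Markov's inequality in $\lambda$ gives the tail bound.\hfill\qed

\section{Observations with different laws}\label{s5}

The following theorem shows that the assumption of a common law cannot be removed from Theorem \ref{main}. Its point is the lower bound on $c_1$. Upper bounds with a variance factor of the type $W$ appear in \cite{M00,BLM03,S07}, and we include one for completeness.

\begin{theorem}\label{noniid}
For independent observations, inequality (\ref{tal}) holds with $K=1$, $c_1=4$ and $c_2=2$. It fails for every $c_1<4$, whatever the constants $K$ and $c_2$. If $\mu_i(f)=0$ for all $i$ and $f$, both statements hold with the value $4$ replaced by $2$.
\end{theorem}

\noindent\emph{Proof.} Let $U=1$. By (\ref{H}) and Lemma \ref{apriori}, the derivative of $\theta\mapsto\psi(\pm\theta)/\theta$ is at most $\frac12e^{4\theta}W$. Hence, for $0<\theta<1/2$,
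$$\psi(\pm\theta)\le\frac{W\theta\,(e^{4\theta}-1)}8\le\frac{W\theta^2}{2(1-2\theta)}.$$
Taking $\theta=t/(W+2t)$ bounds both tails by $\exp\{-t^2/(2(W+2t))\}$. The upper bounds follow, since $W\le4V$ in general and $W\le2V$ for centered functions.

For the lower bounds, fix $0<p\le1/2$. Let $N$ be large and put $k=\lceil Np+N^{2/3}\rceil\le N$. Take independent signs $\epsilon_1,\dots,\epsilon_N$ with $\PP(\epsilon_i=1)=p$, and further independent symmetric signs $\epsilon'_1,\dots,\epsilon'_{N^2}$. Consider
$$Z=\max_{I,\,s}\Big\{\sum_{i\in I}\epsilon_i+\frac{|I|}{N^2}\sum_{j=1}^{N^2}s_j\epsilon_j'\Big\},$$
where $I$ ranges over the subsets of $\{1,\dots,N\}$ with $|I|\le k$, and $s$ over $\{-1,1\}^{N^2}$. If each observation records its index together with its sign, then $Z$ is a maximum of an empirical process with
$$U=1\qquad\text{and}\qquad V=k+\frac{k^2}{N^2}\sim Np.$$
Maximizing first over $s$, we find
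$$Z=\max_I\sum_{i\in I}(1+\epsilon_i)=2\min\big\{k,\ \#\{i:\epsilon_i=1\}\big\}.$$
Hence $(Z-\E[Z])/\sqrt N$ converges in law to a centered normal variable $\mathcal N$ with variance $4p(1-p)$. Taking $t=y\sqrt N$ in (\ref{tal}) and letting $N\to\infty$, we obtain
$$\PP(\mathcal N\ge y)\le K\exp\Big\{-\frac{y^2}{2c_1p}\Big\}\qquad\text{for all }y>0.$$
Letting $y\to\infty$ gives $c_1\ge4(1-p)$. Since $p$ can be arbitrarily small, $c_1\ge4$. For $p=1/2$ all the summands are centered, and we get $c_1\ge2$.\hfill\qed

\end{document}
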